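\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\LMO}{\textsc{In-LMO}_{\X}}

\title{Nonsmooth Projection-Free Optimization with Optimal\\ Constraint Complexity in Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many constraint evaluations are needed in nonsmooth projection-free convex optimization with $m$ functional constraints. The method of Asgari and Neely has error $\Oh(1/\sqrt T)$ after $T$ linear minimizations and $mT$ constraint evaluations. We give a method that keeps this objective gap and accepts any evaluation budget $N\ge T$. For $N\ge m$ and bounded Lagrange multipliers, the part of its violation vector above the level $\Oh(1/\sqrt T)$ has $l_2$-norm $\Oh(m/N)$ and $l_\infty$-norm $\Oh((m/N)^{3/2})$. A similar bound holds for $N<m$. A lower bound for randomized algorithms shows that this one method is optimal, up to absolute constants, in every symmetric norm of the violations. In particular, an $l_p$-mean violation of $\epsilon$, with $2\le p<\infty$, takes
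$\Theta\big(\epsilon^{-2}+\min\{m,\epsilon^{-p}\}^{(3p-4)/(3p-2)}\epsilon^{-2p/(3p-2)}\big)$
evaluations. Subgradients may be stochastic and linear minimizations inexact. The multiplier assumption can be dropped at the price of powers of $\log\log T$.
\end{abstract}

\section{Introduction}

Let $\X$ be a compact convex subset of a finite-dimensional real inner product space $\V$, and let $f,h_1,\ldots,h_m:\V\to\Real$ be convex and possibly nonsmooth, with $m\ge1$. We study the problem
\begin{align*}
\tag{P1}\label{P1}
\mbox{Minimize:}\quad & f(x)\\
\mbox{Subject to:}\quad & h_i(x)\le 0\quad\forall i\in\{1,\ldots,m\}\\
& x\in\X .
\end{align*}
A \emph{projection-free} method accesses $\X$ only through a Linear Minimization Oracle (LMO). Asgari and Neely \cite{AN} gave such a method for \eqref{P1}. After $T$ iterations, its expected objective gap and the expected $l_2$-norm of its constraint violations are $\Oh(1/\sqrt T)$. The numbers of LMO calls and objective subgradients are optimal. However, every iteration evaluates all $m$ constraints and their subgradients. Accuracy $\epsilon$ therefore costs on the order of $m\epsilon^{-2}$ constraint calls, which dominates when $m$ is large.

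How far this cost can be reduced depends on how the $m$ violations are measured. One may care about their root mean square, their maximum, or something in between, such as the mean of the $k$ largest. This paper finds the optimal cost for all such measures and attains it with a single algorithm.

\subsection{Prior Work}

For nonsmooth problems without functional constraints, Lan \cite{Lan} proved that conditional gradient methods need $\Omega(\epsilon^{-2})$ LMO calls. Thekumparampil et al.\ \cite{MOLES} attained this bound together with $\Oh(\epsilon^{-2})$ subgradients. The work \cite{AN} added functional constraints, assuming that a Lagrange multiplier exists; its violation bound grows linearly with the norm of the multiplier. Giang-Tran and Shafiee \cite{GS} recently carried that approach over to saddle-point problems. These papers do not aim to reduce the number of individual constraint calls.

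\subsubsection{Methods for Many Constraints}

Two lines of work reduce this number when projections are available. The first samples a constraint and takes a Polyak step if it is violated \cite{Polyak01,Nedic,NN}. This controls the mean square violation at a cost independent of $m$.

The second minimizes the maximum of $m$ Lipschitz convex functions. Carmon et al.\ \cite{CJJS} proved a lower bound of $\Omega(m\epsilon^{-2/3}+\epsilon^{-2})$ calls, and Asi et al.\ \cite{Asi} matched it up to logarithmic factors by ball-oracle acceleration. Carmon and Hausler \cite{CH} obtained the same rate for distributionally robust objectives. For the mean of the $k$ largest functions, Levy et al.\ \cite{Levy} need $\widetilde\Oh(m/(k\epsilon^{2}))$ calls. Thus, even for $f=0$, the best earlier bound we know for making the mean of the $k$ largest violations at most $\epsilon$ is
\begin{equation}\label{eq:old}
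\widetilde\Oh\big(\epsilon^{-2}+m\min\{\epsilon^{-2/3},\,1/(k\epsilon^2)\}\big).
\end{equation}

\subsection{Our Contribution}

We bound the whole vector of violations for every budget of constraint calls (Theorem~\ref{thm:violation}), and prove a matching lower bound in every symmetric norm (Theorem~\ref{thm:lower}). The algorithm does not need to know the norm. For unit problem constants and bounded multipliers, it uses $\Oh(\epsilon^{-2})$ LMO calls and subgradients, and the following optimal numbers of constraint evaluations.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Violation measure & Constraint evaluations\\
\hline
Root mean square & $\Theta(\epsilon^{-2})$\\
$l_p$-mean, fixed $2\le p<\infty$ & $\Theta\big(\epsilon^{-2}+\min\{m,\epsilon^{-p}\}^{\frac{3p-4}{3p-2}}\,\epsilon^{-\frac{2p}{3p-2}}\big)$\\
Mean of the $k$ largest & $\Theta\big(\epsilon^{-2}+m\min\{\epsilon^{-2/3},\,\frac{1}{\epsilon\sqrt k},\,\frac{1}{k\epsilon^2}\}\big)$\\
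\hline
\end{tabular}
\end{center}
The exponents at the two ends, $p=2$ and $k=1$, are those of the projection-based work above. To our knowledge, the intermediate upper and lower bounds are new even when projections are allowed. For example, take $m=\epsilon^{-2}$ and $k=\epsilon^{-4/3}$. Evaluating every constraint in each iteration costs $\epsilon^{-4}$, the bound \eqref{eq:old} is $\epsilon^{-8/3}$, and the optimal cost is $\epsilon^{-7/3}$.

Theorem~\ref{thm:free} removes the multiplier assumption of \cite{AN} at the price of powers of $\log\log(1/\epsilon)$. In one respect we assume more than \cite{AN}: a Lipschitz bound is known for each constraint, and not only a bound on the sum of their squares. Remark~\ref{rem:compare} compares the results in both information models.

\subsection{Applications}

Constraints often far outnumber variables. Examples are low-rank estimation with one constraint per data point, and semidefinite relaxations with triangle inequalities. In such problems the root mean square can hide a few badly violated constraints, while the maximum is the most expensive measure to control. Our results give the cost of the choices in between.

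\subsection{Notation}

The norm $\norm\cdot$ on $\V$ comes from the inner product. We write $[a]_+=\max\{a,0\}$ and $\one=(1,\ldots,1)$. A norm $\nu$ on $\Real^m$ is \emph{symmetric} if it is unchanged by permutations and sign changes of the coordinates. Such a norm is monotone on $\Real^m_+$. Its dual norm is $\nu_*$. Constants in $\Oh(\cdot)$ in the theorems are absolute.

\section{Formulation and Problem Separation}

Assume that \eqref{P1} is feasible. Fix an optimal point $x^*$ and put $f^*=f(x^*)$.

\begin{assumption}\label{as:set}
We know a point $x_0\in\X$ and a bound $D>0$ on the diameter of $\X$.
\end{assumption}

\begin{assumption}\label{as:oracles}
The following oracles are available. Expectations are conditional on everything that precedes the call.
\begin{enumerate}
\item[(i)] For $u\in\V$, $\LMO\{u;\delta\}$ returns $x\in\X$ with $\E\inner{u}{x}\le\min_{x'\in\X}\inner{u}{x'}+\delta$. By enlarging $D$, we take $\delta\le D^2$.
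\item[(ii)] We can project onto a closed convex set $\Y\supseteq\X$. The choice $\Y=\V$ is allowed.
\item[(iii)] For $y\in\Y$ we can draw $s$ with $\E s\in\partial f(y)$ and $\E\norm s^2\le L^2$.
\item[(iv)] For $y\in\Y$ and one index $i$, we can evaluate $h_i(y)$, and we can draw $g$ with $\E g\in\partial h_i(y)$ and $\norm g\le G_i$.
\end{enumerate}
The positive constants $L,G_1,\ldots,G_m$ are known.
\end{assumption}

\begin{assumption}\label{as:mult}
Some $\mu\in\Real^m_+$ satisfies $f^*\le f(x)+\sum_i\mu_ih_i(x)$ for all $x\in\X$.
\end{assumption}

The last assumption is used only where it is named. By the subgradient inequality, $f$ is $L$-Lipschitz and $h_i$ is $G_i$-Lipschitz on $\Y$. Define the \emph{violation vector} $v(x)$ and the scaled multiplier $\tilde\mu$ by
\[
v_i(x)=\frac{[h_i(x)]_+}{G_iD},\qquad \tilde\mu_i=\frac{\mu_iG_i}{L}.
\]
The violations caused by a budget of $N$ constraint calls will be described by the convex set
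\begin{equation}\label{eq:E}
\Ex=\Ex(m,N)=\{e\in\Real^m_+:\ \norm e_2\le A,\ \norm e_\infty\le B\},
\end{equation}
where
\[
(A,B)=\begin{cases}\big(\sqrt{m/N},\ 1\big)&\text{if }N<m,\\[2pt]
\big(m/N,\ (m/N)^{3/2}\big)&\text{if }N\ge m.\end{cases}
\]

\subsection{Problem Separation}

Divide distances by $D$, the objective by $LD$, and each $h_i$ by $G_iD$. The algorithm and its analysis are written in these units, so that
\[
D=L=G_1=\cdots=G_m=1,\qquad\delta\le1 .
\]
The theorems are stated in the original units.

Following \cite{AN}, we keep LMO outputs $x_t\in\X$ separate from query points $y_t\in\Y$, and couple them through $Q=\sum_t(y_t-x_t)$. Let $\Y_0$ be the intersection of $\Y$ with the unit ball centered at $x_0$. It contains $\X$ and has diameter at most $2$. Let $\Pi$ be the projection onto $\Y$ followed by the projection onto that ball. The second projection moves a point toward $x_0$ along a segment in $\Y$. Hence $\Pi$ maps into $\Y_0$, is nonexpansive, and fixes every point of $\Y_0$.

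\subsection{Algorithm Intuition}

The algorithm moves a point $z\in\Y_0$. If it finds a violation $h_i(z)=a>0$, a Polyak step reduces $\norm{z-x^*}^2$ by at least $a^2$ in expectation. With $K$ uniformly random checks per constraint, this gives the familiar bound of order $K^{-1/2}$ on the $l_2$-norm of the violations. Two devices improve on it.

First, we divide time into $K$ blocks and keep a multiplier $W_i$ that records the past violation of constraint $i$. The multiplier sets how often the constraint is checked. A violation that persists is then corrected at a higher rate, and the $l_2$ bound on the part above $\Oh(1/\sqrt T)$ improves to $K^{-1}$.

Second, we keep an anchor $c$, and check all constraints again whenever $z$ moves farther than $K^{-1/2}$ from it. At such a time $z$ and $c$ are both replaced by their midpoint. This reduces the sum of their squared distances to $x^*$, which limits the number of full sweeps. A constraint can then contribute only about $K^{-3/2}$ to its final violation before its multiplier reacts.

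Several ingredients are classical. Switching between objective and constraint steps is due to Polyak \cite{Polyak67}, and sampling violated constraints more often goes back to Clarkson \cite{Clarkson}. The $W_i$ are virtual queues as in \cite{Neely,AN}. Reusing a full evaluation within a ball is central to \cite{CJJS}, and separating hyperplanes are obtained from an LMO in \cite{GK}.

\section{The New Algorithm}

Fix a power of two $T\ge2$ and an integer $N\ge T$, and put $\eta=1/\sqrt T$. Algorithm~\ref{alg} uses sampling rates $\lambda_1,\ldots,\lambda_m$, chosen in one of two ways.
\begin{itemize}
\item Parameter Selection 1, for $N<m$. Merges, sweeps and updates of $W$ are switched off, and
\begin{equation}\tag{ParSel.1}\label{sel1}
\lambda_i=\frac{N}{mT}.
\end{equation}
\item Parameter Selection 2, for $N\ge m$. Let $K$ be the largest power of two not exceeding $\min\{N/m,T^{1/3}\}$. Put $n=T/K$ and $\rho=1/\sqrt K$. With the current value of $W_i$, use
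\begin{equation}\tag{ParSel.2}\label{sel2}
\lambda_i=\frac1n\Big(1+\frac{2q(W_i)}{\eta}\Big),\qquad q(a)=a+K[a-3\rho]_+ .
\end{equation}
\end{itemize}
The algorithm also takes an objective weight $w\in(0,1]$ and a cap $C\in(0,\infty]$. A \emph{standard run} has $w=1$ and $C=\infty$. Other values are used only for Theorem~\ref{thm:free}.

\begin{algorithm}[ht]
\caption{Projection-Free Optimization with Sampled Constraints}\label{alg}
\begin{algorithmic}[1]
\State $z,c,x\gets x_0$; \ $Q\gets0$; \ $W\gets0$; \ $\Gamma\gets0$; \ $t\gets0$; \ $j\gets1$
\While{$t<T$ and $\Gamma\le C$}
 \If{\eqref{sel2} is used and $\norm{z-c}>\rho$} \Comment{merge}
  \State $\Gamma\gets\Gamma+\frac12\norm{z-c}^2$; \ set both $z$ and $c$ to $(z+c)/2$; \ $j\gets1$
 \ElsIf{\eqref{sel2} is used and $j\le m$} \Comment{sweep}
  \State \Call{Check}{$j$}; if it passes, $j\gets j+1$
 \ElsIf{$\inner{Q}{z-x}>6$} \Comment{cut}
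  \State $z\gets\Pi(z-\eta^2Q/4)$; \ $\Gamma\gets\Gamma+\eta^2$; \ $x\gets\LMO\{-Q;\delta\}$
 \Else
  \State Draw $I\in\{0,\ldots,m\}$ with probabilities proportional to $(1,\lambda_1,\ldots,\lambda_m)$
  \If{$I\ge1$} \Comment{random check}
   \State \Call{Check}{$I$}
  \Else \Comment{round}
   \State $t\gets t+1$; \ $y_t\gets z$; \ $x_t\gets x$; \ $Q\gets Q+y_t-x_t$
   \State Draw $s$ at $y_t$; \ $z\gets\Pi(y_t-w\eta s)$; \ $x\gets\LMO\{-Q;\delta\}$
   \If{\eqref{sel2} is used and $n$ divides $t$}
    \State $\hat y\gets$ the mean of $y_{t-n+1},\ldots,y_t$
    \State $W_i\gets\big[W_i+[h_i(\hat y)-\eta]_+-\eta\big]_+$ for all $i$
   \EndIf
  \EndIf
 \EndIf
\EndWhile
\State \Return $t$ and $\bar x=\frac1t\sum_{\tau=1}^tx_\tau$ (or $\bar x=x_0$ if $t=0$)
\Statex
\Procedure{Check}{$i$}
 \State $a\gets h_i(z)$. The check \emph{passes} if $a\le\eta$.
 \State Otherwise draw $g$ for $h_i$ at $z$; \ $z\gets\Pi(z-ag)$; \ $\Gamma\gets\Gamma+a^2$
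\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Objective gap]\label{thm:gap}
Under Assumptions~\ref{as:set} and~\ref{as:oracles}, a standard run stops almost surely, uses $T$ objective subgradients, and returns $\bar x\in\X$ with
\[
\E f(\bar x)-f^*\le\frac{7LD}{\sqrt T}.
\]
For each $\beta\in(0,1)$, the gap is at most $(7+32\ln(1/\beta))LD/\sqrt T$ with probability at least $1-\beta$. If the LMO is deterministic, $T$ calls to it suffice.
\end{theorem}

\begin{theorem}[Constraint violation]\label{thm:violation}
Under Assumptions~\ref{as:set}--\ref{as:mult}, let
$M=\norm{\tilde\mu}_1+\sqrt T\max_{e\in\Ex}\tilde\mu^\top e$.
For a standard run there are a random scalar $Z>0$ with $\E Z^2=\Oh((1+M)^2)$ and a random vector $e\in\Ex$ such that
\begin{equation}\label{eq:profile}
v_i(\bar x)\le Z\Big(\frac1{\sqrt T}+e_i\Big)\qquad\forall i\in\{1,\ldots,m\}.
\end{equation}
Consequently, for all symmetric norms $\nu$ simultaneously,
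\begin{equation}\label{eq:rate}
\nu(v(\bar x))\le Z\Big(\frac{\nu(\one)}{\sqrt T}+\max_{e\in\Ex}\nu(e)\Big).
\end{equation}
In expectation, the run uses $\Oh((1+M)^2N)$ constraint evaluations and $\Oh((1+M)^2T)$ LMO calls, subgradients and projections onto $\Y$.
\end{theorem}

The algorithm does not use $M$. If $\nu(\one)=1$ and $N$ is large enough that $\max_\Ex\nu\le1/\sqrt T$, then $M\le2\nu_*(\tilde\mu)$. This quantity can be large when the multiplier is concentrated on a few constraints. The next theorem avoids it.

\begin{theorem}[No Lagrange multiplier]\label{thm:free}
Suppose only Assumptions~\ref{as:set} and~\ref{as:oracles} hold. Fix $\beta\in(0,1)$ and put
\[
J=\lceil\log_2\sqrt T\rceil,\qquad\ell=1+\lceil\log_2(J+1)\rceil,\qquad\kappa=\ell\ln(2\ell/\beta).
\]
At most $\ell$ runs of Algorithm~\ref{alg} produce $\bar x\in\X$ such that, with probability at least $1-\beta$,
\[
f(\bar x)-f^*\le(7+32\ln(2/\beta))\frac{LD}{\sqrt T}.
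\]
All conclusions of Theorem~\ref{thm:violation} hold for this point and for the total cost, with $\kappa$ in place of $(1+M)^2$.
\end{theorem}

For the lower bound, let $\mathcal P_m$ be the class of feasible instances, in any dimension, with $m$ constraints, $f=0$, $D=2$, $G_i=1$ and exact oracles. On this class we may take $\mu=0$, so $M=0$. A \emph{constraint call} returns both the value and a subgradient of one $h_i$ at one point of $\Y$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all positive integers $m,N,T$, every symmetric norm $\nu$, and every randomized algorithm with output $\bar x\in\X$.
\begin{enumerate}
\item[(a)] Suppose the algorithm makes at most $N$ constraint calls in expectation on each instance in $\mathcal P_m$. Then on some instance, with $\X=\Y$ the unit ball,
\[
\E\,\nu(v(\bar x))\ge c_0\Big(\frac{\nu(\one)}{\sqrt N}+\max_{e\in\Ex(m,N)}\nu(e)\Big).
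\]
\item[(b)] Suppose it makes at most $T$ LMO calls in expectation on each instance in $\mathcal P_m$, and $\bar x$ lies in the convex hull of $x_0$ and the LMO outputs. Then $\E\,\nu(v(\bar x))\ge c_0\,\nu(\one)/\sqrt T$ on some instance.
\end{enumerate}
\end{theorem}

Multiplying $N$ or $T$ by a constant changes these rates by at most a constant factor. Hence both terms of \eqref{eq:rate} are optimal.

\begin{corollary}\label{cor}
Let $\nu(u)=m^{-1/p}\norm u_p$ with $2\le p<\infty$, or let $\nu(u)$ be the mean of the $k$ largest $|u_i|$. Consider instances with $\nu_*(\tilde\mu)\le M_0$, and let $\epsilon$ be below a small absolute constant. The optimal worst-case expected number of constraint calls needed for $\E f(\bar x)-f^*\le\epsilon LD$ and $\E\,\nu(v(\bar x))\le\epsilon$ is as given in the table of Section~1.2. It is attained with $\Oh(\epsilon^{-2})$ expected LMO calls and subgradients. The constants depend only on $M_0$ and $p$.
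\end{corollary}

Theorems~\ref{thm:gap} and~\ref{thm:violation} are proved below, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Appendix~\ref{apx} proves Theorem~\ref{thm:free} and Corollary~\ref{cor}.

\begin{remark}\label{rem:compare}
The criterion of \cite{AN} is $\norm{[h(\bar x)]_+}_2$, where $h=(h_1,\ldots,h_m)$ and $\sum_iG_i^2\le G^2$. To recover it, list constraint $i$ exactly $n_i=\lceil mG_i^2/G^2\rceil$ times, split $\mu_i$ evenly among the copies, and take $N=T$. The new list has at most $2m$ entries, so $\norm{\eta\one+e}_2^2\le8m/T$ for $e\in\Ex$. Then \eqref{eq:profile} gives
\[
\norm{[h(\bar x)]_+}_2^2\le\frac{G^2D^2}{m}\sum_in_iv_i(\bar x)^2\le\frac{8Z^2G^2D^2}{T},
\]
and Cauchy--Schwarz gives $M\le\sqrt8\,G\norm\mu_2/L$. The proofs for \eqref{sel1} apply to any $N$ if $(A,B)$ is taken from the first case of \eqref{eq:E}. With that selection, we obtain the rates of \cite{AN} from $T$ expected constraint evaluations instead of $mT$, whatever the size of $\mu$.

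If only $G$ is known, apply our theorems to the single constraint $H=\norm{[h]_+}_2\le0$. Its stochastic subgradient $\sum_i[h_i]_+g_i/H$ (zero when $H=0$) has norm at most $G$. Each call to $H$ costs $m$ constraint calls, as in \cite{AN}, and Theorem~\ref{thm:free} still removes the multiplier.
\end{remark}

\subsection{Lagrange Multiplier Update Analysis}

The results of this subsection hold on every sample path, for all $w$ and $C$. Let $t\le T$ be the total number of rounds, and let $\bar y$ be the mean of $y_1,\ldots,y_t$ (or $x_0$ if $t=0$). All query points lie in $\Y_0$, where $h_i\le2$ and $|f-f^*|\le2$. Define
\[
S=\sum_{\tau=1}^t\sum_{i=1}^m\lambda_{i,\tau}\,[h_i(y_\tau)-\eta]_+^2,
\]
where $\lambda_{i,\tau}$ is the rate used in the draw that produced round $\tau$.

\begin{lemma}\label{lem:basic}
At all times $\norm Q\le4\sqrt T$. In particular, $t\norm{\bar y-\bar x}\le4\eta T$. Under \eqref{sel2}, $h_i(y_\tau)\le\eta+2\rho$ for all $i$ and $\tau$.
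\end{lemma}

\begin{proof}
The vector $Q$ changes only in a round, when $\inner Q{z-x}\le6$. Thus $\norm{Q+z-x}^2\le\norm Q^2+12+4$, which gives the first claim.

Under \eqref{sel2}, a round requires $j=m+1$ and $\norm{z-c}\le\rho$. Each constraint has therefore passed a check since $c$ was last set, at a point within $\rho$ of $c$. That point is within $2\rho$ of $z$, and $h_i$ is $1$-Lipschitz.
\end{proof}

Under \eqref{sel2}, divide the rounds into consecutive blocks of length $n$, the last possibly shorter. Suppose there are $k'\le K$ blocks, and block $k$ has $r_k$ points $y_\tau$ with mean $\hat y_k$. Put $W_{i,1}=0$ and
\begin{equation}\label{eq:W}
u_{i,k}=\frac{r_k}{n}[h_i(\hat y_k)-\eta]_+,\qquad W_{i,k+1}=[W_{i,k}+u_{i,k}-\eta]_+ .
\end{equation}
For complete blocks this is the update in the algorithm. For an incomplete block it is used only in the analysis. Define the convex function
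\[
\psi(a)=a^2+K[a-3\rho]_+^2,\qquad\text{so that }\psi'=2q.
\]

\begin{lemma}\label{lem:queue}
Under \eqref{sel2},
\[
\sum_{i=1}^m\psi(W_{i,k'+1})+\eta\sum_{i=1}^m\sum_{k=1}^{k'}q(W_{i,k})\le S .
\]
\end{lemma}

\begin{proof}
Write $W=W_{i,k}$, $W'=W_{i,k+1}$ and $u=u_{i,k}$. Lemma~\ref{lem:basic} and convexity give $u\le2\rho$.

If $W\le\rho$, the second term of $\psi$ vanishes at both $W$ and $W+u$. If $W>\rho$, then $K^3\le T$ gives $K\le\rho/\eta\le q(W)/\eta$. In both cases,
\[
\psi(W+u)-\psi(W)\le2q(W)u+\Big(1+\frac{q(W)}\eta\Big)u^2
\le\eta q(W)+\Big(1+\frac{2q(W)}\eta\Big)u^2,
\]
where the last step uses $2u\le\eta+u^2/\eta$.

Next, $\psi(W')+2\eta q(W')\le\psi(W+u)$. This is trivial if $W'=0$. Otherwise $W+u=W'+\eta$, and it follows from convexity of $\psi$.

Finally, Jensen's inequality and $r_k\le n$ give $u^2\le\frac1n\sum_\tau[h_i(y_\tau)-\eta]_+^2$, with the sum over block $k$. Combining these three facts with \eqref{sel2},
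\[
\psi(W')-\psi(W)+2\eta q(W')-\eta q(W)\le\sum_{\tau\text{ in block }k}\lambda_{i,\tau}[h_i(y_\tau)-\eta]_+^2 .
\]
Sum over $k$ and $i$, and use $\psi(0)=q(0)=0$.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $Z=15+3\sqrt S$. There is $e\in\Ex$ such that $\frac tT\,h_i(\bar x)\le Z(\eta+e_i)$ for all $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, $\frac tTh_i(\bar x)\le\frac tTh_i(\bar y)+4\eta$.

Under \eqref{sel1}, put $U_i=\frac1T\sum_{\tau\le t}[h_i(y_\tau)-\eta]_+$. Convexity gives $\frac tTh_i(\bar y)\le\eta+U_i$. Also $\norm U_\infty\le2$, and Cauchy--Schwarz gives $\norm U_2^2\le Sm/N$. Take $e=U/Z$.

Under \eqref{sel2}, put $U_i=W_{i,k'+1}/K$. From \eqref{eq:W} we have $\sum_ku_{i,k}\le W_{i,k'+1}+K\eta$, so
\[
\frac tTh_i(\bar y)\le\frac1T\sum_kr_kh_i(\hat y_k)\le\eta+\frac1K\sum_ku_{i,k}\le2\eta+U_i .
\]
The two terms of $\psi$ in Lemma~\ref{lem:queue} give, respectively,
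\[
\norm U_2\le\frac{\sqrt S}{K},\qquad\norm U_\infty\le\frac{3+\sqrt S}{K^{3/2}} .
\]
If $N/m\le T^{1/3}$, then $K>N/(2m)$, so $\norm U_2\le2\sqrt S A$ and $\norm U_\infty\le3(3+\sqrt S)B$. Take $e=U/Z$. Otherwise $K>T^{1/3}/2$, so $U_i\le3(3+\sqrt S)\eta$. Take $e=0$.
\end{proof}

\subsection{Algorithm Analysis}

Call one pass through the while loop a \emph{step}. We first bound $S$ and the cost by the final value of $\Gamma$, understood as a limit if the run does not stop.

\begin{lemma}\label{lem:cost}
For all $w$ and $C$, we have $\E S\le\E\Gamma$. The expected number of constraint evaluations is at most $N(3+4\E\Gamma)$. The numbers of LMO calls, of subgradients, and of projections onto $\Y$ are each at most $T(1+\Gamma)$. If $\E\Gamma<\infty$, the run stops almost surely.
\end{lemma}

\begin{proof}
At each draw, the conditional probability of $I=i$ is $\lambda_i$ times that of $I=0$. So for any nonnegative quantities $F_i$ that are determined before each draw,
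\begin{equation}\label{eq:sampling}
\E\sum_{\text{random checks}}F_I=\E\sum_{\text{rounds}}\ \sum_{i=1}^m\lambda_iF_i .
\end{equation}
This follows by conditioning at each step and summing nonnegative terms, so it does not require the run to stop. Take $F_i=[h_i(z)-\eta]_+^2$. A check of $i$ adds at least $F_i$ to $\Gamma$, and hence $\E S\le\E\Gamma$.

Taking $F_i=1$ counts the random checks. Under \eqref{sel1}, their expected number is at most $N$, and there are no other evaluations. Under \eqref{sel2}, Lemma~\ref{lem:queue} bounds their expected number by
\[
\E\sum_{k\le k'}\sum_i\Big(1+\frac{2q(W_{i,k})}{\eta}\Big)\le mK+2T\,\E S\le N+2N\,\E\Gamma .
\]
The updates of $W$ use at most $mK\le N$ evaluations. At most $m$ sweep checks pass before the first merge. Each merge allows at most $m$ more to pass and adds at least $1/(2K)$ to $\Gamma$. Each failed check adds at least $1/T$. So sweeps use at most $m+\max\{2mK,T\}\Gamma\le N+2N\Gamma$ evaluations. Adding the three counts gives the stated bound.

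LMO calls, subgradients and projections occur only in rounds, cuts and failed checks, at most one of each per step. There are at most $T$ rounds, and at most $T\Gamma$ cuts and failed checks together. We have now counted every kind of step, so the expected number of steps is finite when $\E\Gamma$ is.
\end{proof}

Let $\Delta=\max_{x'\in\X}\inner Q{x'-x}\ge0$ be the error of the current LMO output. Initially $\Delta=0$. In terms of the current values of the variables, define
\[
\Phi=\norm{z-x^*}^2+\norm{c-x^*}^2+\frac{\eta^2\Delta}2+\frac\Gamma2+2w\eta\sum_{\tau=1}^t\big(f(y_\tau)-f^*\big)-3\eta^2t .
\]

\begin{lemma}\label{lem:energy}
For all $w$ and $C$, the run stops almost surely. At termination,
\begin{equation}\label{eq:main}
2w\eta t\,\big(f(\bar x)-f^*\big)+\frac\Gamma2\le\Phi+11 .
\end{equation}
Moreover, $\E\Phi\le2$, and $\Pr\{\Phi>2+64\ln(1/\beta)\}\le\beta$ for all $\beta\in(0,1)$.
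\end{lemma}

\begin{proof}
Put $\theta=1/64$. We show that $\exp(\theta\Phi)$ is a supermartingale. Primes denote values after one step, and expectations are conditional on the past.

A new LMO error satisfies $\Delta'\le\norm{Q'}\le4/\eta$, and its mean is at most $1$ given everything before the call. Since $\exp(a)\le1+2a$ on $[0,1]$,
\begin{equation}\label{eq:lmo}
\E\exp(\theta\eta^2\Delta'/2)\le\exp(\theta\eta^2).
\end{equation}
If a draw is made, condition also on $I$. There are four cases.

\emph{Merge.} By the parallelogram identity, the first two terms of $\Phi$ together fall by $\frac12\norm{z-c}^2$. The term $\Gamma/2$ rises by half of that amount, so $\Phi'\le\Phi$.

\emph{Check.} A passed check leaves $\Phi$ unchanged. For a failed check with $a=h_i(z)$, nonexpansiveness of $\Pi$ gives
\[
\Phi'-\Phi\le-2a\inner g{z-x^*}+\tfrac32a^2 .
\]
The first term on the right lies in $[-4a,4a]$. Its mean is at most $-2a(h_i(z)-h_i(x^*))\le-2a^2$. Hoeffding's lemma gives $\E\exp(\theta(\Phi'-\Phi))\le\exp(-\theta a^2/2+8\theta^2a^2)\le1$.

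\emph{Cut.} Here $\inner Q{z-x^*}>6-\Delta$ and $\norm Q^2\le16/\eta^2$, so
\[
\norm{z'-x^*}^2-\norm{z-x^*}^2\le-\frac{\eta^2}2(6-\Delta)+\eta^2 .
\]
Thus $\Phi'-\Phi\le-\frac32\eta^2+\eta^2\Delta'/2$, and \eqref{eq:lmo} gives $\E\exp(\theta(\Phi'-\Phi))\le1$.

\emph{Round.} Put $R=\norm{z'-x^*}^2-\norm{z-x^*}^2+2w\eta(f(z)-f^*)$. Nonexpansiveness and the subgradient inequality give $\E R\le\eta^2$. Both distances are at most $2$ and $\norm{z'-z}\le\eta\norm s$, so
\[
|R|\le\min\{4,4\eta\norm s\}+4\eta .
\]
Hence $|R|\le8$ and $\E R^2\le64\eta^2$. Since $\exp(a)\le1+a+a^2$ for $|a|\le1$, we get $\E\exp(\theta R)\le\exp(2\theta\eta^2)$. Now $\Phi'-\Phi\le R+\eta^2\Delta'/2-3\eta^2$, and \eqref{eq:lmo} again gives $\E\exp(\theta(\Phi'-\Phi))\le1$.

Initially $\Phi\le2$. After any fixed number of steps, with the state frozen at termination, we therefore have $\E\exp(\theta\Phi)\le\exp(2\theta)$, and $\E\Phi\le2$ by Jensen's inequality. Since $\Phi\ge\Gamma/2-4\sqrt T-3$, monotone convergence shows that the final $\Gamma$ has finite mean. By Lemma~\ref{lem:cost}, the run stops almost surely. Fatou's lemma gives $\E\exp(\theta\Phi)\le\exp(2\theta)$ at termination. The two claims about $\Phi$ follow from Jensen's and Markov's inequalities.

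Finally, convexity and Lemma~\ref{lem:basic} give $t(f(\bar x)-f^*)\le\sum_{\tau\le t}(f(y_\tau)-f^*)+4/\eta$. Multiply by $2w\eta$ and use the definition of $\Phi$, with $\eta^2t\le1$, to obtain \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
A standard run ends with $t=T$, so \eqref{eq:main} gives $f(\bar x)-f^*\le\eta(\Phi+11)/2$. Both bounds follow from Lemma~\ref{lem:energy}. A cut does not change $Q$, so a deterministic LMO need only be called in rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:violation}]
Lemma~\ref{lem:profile} gives \eqref{eq:profile}, and \eqref{eq:rate} follows by monotonicity and the triangle inequality. By Assumption~\ref{as:mult},
\[
f^*-f(\bar x)\le Z\,\tilde\mu^\top(\eta\one+e)\le\eta MZ .
\]
Put $\gamma=\E\Gamma$, which is finite. Insert this bound into \eqref{eq:main} and use $\E Z\le15+3\sqrt\gamma$:
\[
\frac\gamma2\le13+30M+6M\sqrt\gamma\le13+30M+36M^2+\frac\gamma4 .
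\]
Hence $\gamma\le144(1+M)^2$. Lemma~\ref{lem:cost} now gives the oracle counts and $\sqrt{\E Z^2}\le15+3\sqrt\gamma\le51(1+M)$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We use the chain of hidden functions of Carmon et al.\ \cite{CJJS}, which builds on \cite{NY,WS}. The additional step is to hide many chains among the same $m$ indices, with scales fitted to the norm $\nu$. The scales come from the following lemma. For $b\in\Real^r_+$ and $rn\le m$, let $b^{[n]}\in\Real^m$ repeat each entry of $b$ exactly $n$ times and then pad with zeros.

\begin{lemma}\label{lem:round}
Let $n,r$ be positive integers with $m/4\le rn\le m$. There is $b\in\Real^r_+$ with
\[
n\norm b_2^2\le nB^2+A^2\qquad\text{and}\qquad\nu(b^{[n]})\ge\tfrac14\max_{e\in\Ex}\nu(e).
\]
\end{lemma}

\begin{proof}
Take a maximizer $e$ with nonincreasing entries and set $b_j=e_{(j-1)n+1}$. Then $b_1\le B$. For $j\ge2$, $nb_j^2$ is at most the sum of squares of the preceding $n$ entries of $e$. This gives the first inequality.

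Split $e$ into at most four consecutive pieces of length at most $rn$. Each piece, shifted to the first coordinates, is entrywise at most $b^{[n]}$. Symmetry, monotonicity and the triangle inequality give the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part (a), $\V$ is a product of copies of $\Real^d$, the set $\X=\Y$ is its unit ball, and $x_0=0$. Only constraint calls carry information about the instance. In each copy choose one coordinate uniformly and independently, and call it a \emph{hidden coordinate}. If $u$ is a hidden coordinate and $x\in\X$ is independent of its choice, then
\begin{equation}\label{eq:hidden}
\Pr\{|u(x)|>\zeta\}\le\frac1{\zeta^2d}\qquad\forall\zeta>0,
\end{equation}
because at most $\zeta^{-2}$ coordinates of $x$ exceed $\zeta$ in absolute value. We always choose $\zeta$ small first and $d$ large afterwards.

It suffices to bound the error on a random instance. By Markov's inequality, the algorithm makes at most $8N$ calls with probability at least $7/8$. We compare its true run with a \emph{simulated run} that uses the same random seed, receives modified answers, and is cut off if it requests more than $8N$ calls.

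\smallskip
\emph{Step 1: the term $\nu(\one)/\sqrt N$.} This is the classical construction of \cite{NY}. Take $n=8N+1$ hidden coordinates $u_1,\ldots,u_n$, and let every $h_i$ equal
\[
h(x)=\max_{1\le l\le n}\big(n^{-1/2}-u_l(x)-3l\zeta\big).
\]
The point whose hidden coordinates equal $n^{-1/2}$, and whose other coordinates vanish, is feasible. The oracle returns the gradient of the first maximal term.

In the simulation, answer call number $\tau$ using only the terms $l\le\tau$. Then query $\tau$ is independent of $u_l$ for $l\ge\tau$, and the output is independent of $u_n$. By \eqref{eq:hidden} and a union bound, all the corresponding values $|u_l|$ are at most $\zeta$ with probability at least $7/8$, for large $d$. In that case each term $l>\tau$ is strictly below term $\tau$ at query $\tau$, so the simulated answers are the true ones. Thus, with probability at least $3/4$,
\[
h(\bar x)\ge n^{-1/2}-(3n+1)\zeta\ge\tfrac12n^{-1/2}.
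\]
This proves the bound for the first term.

\smallskip
\emph{Step 2: the term $\max_\Ex\nu$ when $N\ge m$.} Put $P=N/m$ and $n=\lceil256P\rceil\le257P$. If $n>m/2$, then $m<514P$ and $B^2=m/(NP^2)\le514/N$. Since $\max_\Ex\nu\le B\nu(\one)$, Step 1 suffices.

Otherwise put $r=\lfloor m/(2n)\rfloor$, so that $m/4\le rn\le m/2$. Take $b$ from Lemma~\ref{lem:round} and set $a_j=Pb_j/17$. Then
\begin{equation}\label{eq:scales}
n\sum_{j=1}^ra_j^2\le\frac{P^2}{289}\Big(\frac n{P^3}+\frac1{P^2}\Big)\le1 .
\end{equation}
Take hidden coordinates $u_{j,l}$ for $1\le j\le r$ and $1\le l\le n$, and define $u_{j,0}\equiv a_j$. Independently, choose a uniformly random injection $\sigma$ from these pairs $(j,l)$ into $\{1,\ldots,m\}$. Set
\[
h_{\sigma(j,l)}(x)=\tfrac12\big[u_{j,l-1}(x)-u_{j,l}(x)-2\zeta\big]_+ ,
\]
and let the other constraints be zero. The oracle returns the zero subgradient whenever the value is zero. All constraints are $1$-Lipschitz. By \eqref{eq:scales}, the point with $u_{j,l}=a_j$ for all $j,l$ and zeros elsewhere is feasible. Choose $\zeta\le a_j/(6n)$ for every $j$ with $a_j>0$.

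We claim that
\begin{equation}\label{eq:chain}
\E\sum_{l=1}^nv_{\sigma(j,l)}(\bar x)\ge\frac{a_j}{16}\qquad\forall j .
\end{equation}
Fix $j$ with $a_j>0$. The simulation keeps a counter $\pi$, initially $0$. At a call with index $i$, it first increases $\pi$ by one if $\pi<n$ and $i=\sigma(j,\pi+1)$. It then returns value and subgradient zero if $i=\sigma(j,l)$ for some $l>\pi$, and answers truthfully otherwise.

While $\pi<l$, the simulated run has not used the choice of $u_{j,l}$. So by \eqref{eq:hidden}, for large $d$ the following holds with probability at least $7/8$: for every $l$, each query or output submitted while $\pi<l$ has $|u_{j,l}|\le\zeta$. On this event all simulated answers are true. Indeed, an answer is modified only if $l\ge\pi+2$ at the time of submission. Then $|u_{j,l-1}|$ and $|u_{j,l}|$ are both at most $\zeta$, and the true answer is zero.

Let stage $l$ consist of the simulated calls submitted while $\pi=l-1$. Call it \emph{short} if it raises $\pi$ within $m/16$ calls. Condition on the seed, the hidden coordinates, the indices of the other chains, and $\sigma(j,1),\ldots,\sigma(j,l-1)$. The earlier stages are then determined, and stage $l$ follows a fixed sequence of indices until it meets $\sigma(j,l)$. That index is uniform on at least $m/2$ possibilities. So stage $l$ is short with probability at most $1/8$.

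By Markov's inequality, fewer than $n/2$ stages are short with probability at least $3/4$. In that case, reaching $\pi=n$ would take more than $nm/32\ge8N$ calls, so the simulation ends with $\pi<n$.

Intersect the last two events with the event that the true run makes at most $8N$ calls. With probability at least $1-\frac18-\frac14-\frac18=\frac12$, the two runs agree and $|u_{j,n}(\bar x)|\le\zeta$. Telescoping then gives
\[
\sum_{l=1}^nh_{\sigma(j,l)}(\bar x)\ge\tfrac12\big(a_j-\zeta-2n\zeta\big)\ge\frac{a_j}4 .
\]
Since $v_i=[h_i]_+/2$, this proves \eqref{eq:chain}.

Now reorder the entries of $v(\bar x)$ by chain, and replace the entries of each chain by their mean. The result is a convex combination of permutations of $v(\bar x)$, so its norm is no larger. By Jensen's inequality, \eqref{eq:chain} and monotonicity,
\[
\E\,\nu(v(\bar x))\ge\frac{\nu(a^{[n]})}{16n}\ge\frac{\nu(b^{[n]})}{16\cdot17\cdot257}.
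\]
Lemma~\ref{lem:round} completes this step.

\smallskip
\emph{Step 3: the term $\max_\Ex\nu$ when $N<m$.} Apply Lemma~\ref{lem:round} with $r=N$ and $n=\lfloor m/N\rfloor$. Then $n\norm b_2^2\le n+m/N\le3n$, so $b/\sqrt3\in\Ex(N,N)$.

An instance in $\mathcal P_N$ becomes one in $\mathcal P_m$ if we repeat each constraint $n$ times and pad with zero constraints. This turns the given algorithm into an algorithm for $\mathcal P_N$, whose error is measured by the symmetric norm $\nu'(u)=\nu(|u|^{[n]})$. Step 2 bounds that error below by an absolute constant times
\[
\nu'(b/\sqrt3)\ge\frac1{4\sqrt3}\max_{e\in\Ex(m,N)}\nu(e).
\]
Choosing the instance for the larger of the two terms proves part (a).

\smallskip
\emph{Part (b).} We use the sparsity argument of \cite{Jaggi,Lan}. Let $\X$ be the probability simplex in dimension $d=4T+2$, let $x_0$ be a vertex, and let the LMO return vertices. Take $h_i(x)=\norm{x-\one/d}$ for all $i$. With probability at least $1/2$ there are at most $2T$ LMO calls. Then at least $d/2$ coordinates of $\bar x$ vanish, so $h_i(\bar x)\ge(2d)^{-1/2}$ for all $i$.
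\end{proof}

\section{Conclusions and Open Problems}

For bounded multipliers, the best dimension-free constraint violation is described by three numbers: the common level $T^{-1/2}$ and the two radii of $\Ex(m,N)$. One projection-free method attains the resulting rate in every symmetric norm. With running sums, it stores a constant number of vectors in $\V$ and $\Oh(m)$ scalars.

We do not know whether the factor $\kappa$ in Theorem~\ref{thm:free} is necessary. We also have not determined the optimal number of constraint calls when only a bound on $\sum_iG_i^2$ is known. Like the method of \cite{AN}, ours queries the functions at points of $\Y$ that may lie outside $\X$.

\appendix
\section{Remaining Proofs}\label{apx}

\subsection{Proof of Theorem~\ref{thm:free}}

We bisect over the exponent of the objective weight. Carmon and Hinder \cite{CHinder} use a similar search to tune step sizes.

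Put $b=13+64\ln(2\ell/\beta)$. For $0\le j\le J$, let \emph{run $j$} be Algorithm~\ref{alg}, started afresh with $w=2^{-j}$. Use $C=6b$ for $j<J$ and $C=\infty$ for $j=J$. Call a run \emph{complete} if it ends with $t=T$. An incomplete run ends with $\Gamma>6b$.

First execute run $J$, which is complete, and set $j_-=-1$ and $j_+=J$. While $j_+-j_->1$, execute run $j=\lfloor(j_-+j_+)/2\rfloor$. Set $j_+=j$ if it is complete, and $j_-=j$ otherwise. This takes at most $\ell$ runs in total.

If $j_+=0$ at the end, return the output of run $0$. Otherwise run $j_-=j_+-1$ was incomplete, with $t$ rounds and output $\bar x'$, and run $j_+$ was complete, with output $\bar x''$. Return
\[
\bar x=\frac{t\bar x'+T\bar x''}{t+T}\in\X .
\]

\emph{Objective gap.} Apply Lemma~\ref{lem:energy} to each run, conditionally on the earlier runs. With probability at least $1-\beta$, every executed run has $\Phi+11\le b$, and run $0$, if executed, has $\Phi\le2+64\ln(2/\beta)$. Assume this event. If $j_+=0$, the bound follows from \eqref{eq:main}. Otherwise put $w=2^{-j_+}$. Applying \eqref{eq:main} to the two runs, whose weights are $2w$ and $w$, gives
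\[
4w\eta t\,(f(\bar x')-f^*)\le b-3b,\qquad 4w\eta T\,(f(\bar x'')-f^*)\le2b .
\]
Adding these inequalities and using convexity yields $f(\bar x)\le f^*$.

\emph{Cost.} One step increases $\Gamma$ by at most $4$, so $\Gamma\le6b+4$ in every run $j<J$. In run $J$ we have $w\eta T\le1$, and its output has objective value at least $f^*-1$. So \eqref{eq:main} gives $\E\Gamma\le30$ for that run. The sum of $\Gamma$ over all runs therefore has mean $\Oh(\kappa)$, and Lemma~\ref{lem:cost} gives the oracle counts.

\emph{Violation.} By Lemma~\ref{lem:cost}, the sum of $(15+3\sqrt S)^2$ over all runs also has mean $\Oh(\kappa)$. If $j_+=0$, Lemma~\ref{lem:profile} gives \eqref{eq:profile} directly. Otherwise let $(Z',e')$ and $(Z'',e'')$ be given by that lemma for the two runs. By convexity,
\[
h_i(\bar x)\le Z'(\eta+e_i')+Z''(\eta+e_i'')=Z(\eta+e_i),
\]
where $Z=Z'+Z''$ and $e=(Z'e'+Z''e'')/Z\in\Ex$. In both cases $Z^2$ is at most twice the sum above, so $\E Z^2=\Oh(\kappa)$. \qed

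\subsection{Proof of Corollary~\ref{cor}}

Both norms satisfy $\nu(\one)=1$. Let $N_\nu(\epsilon)$ be the least integer $N\ge\epsilon^{-2}$ with $\max_{\Ex(m,N)}\nu\le\epsilon$. By Theorem~\ref{thm:lower}(a), an integer budget that achieves accuracy $\epsilon$ is at least $N_\nu(\epsilon/c_0)$.

Conversely, take $N=N_\nu(T^{-1/2})$, so that $M\le2M_0$. Theorems~\ref{thm:gap} and~\ref{thm:violation} give accuracy $\epsilon$ for a power of two $T=\Theta((1+M_0)^2\epsilon^{-2})$. Scaling $\epsilon$ by a constant changes the expressions in the table by a constant factor. It thus remains to compute $N_\nu(\epsilon)$ for $\epsilon<1$.

For the mean of the $k$ largest entries, $\max_\Ex\nu=\min\{B,A/\sqrt k\}$, attained by a vector with $k$ equal nonzero entries. Since $A=\min\{m/N,\sqrt{m/N}\}$, this is at most $\epsilon$ exactly when
\[
N\ge m\min\Big\{\epsilon^{-2/3},\ \frac1{\epsilon\sqrt k},\ \frac1{k\epsilon^2}\Big\}.
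\]

For the $l_p$-mean, the inequality $\norm e_p^p\le B^{p-2}A^2$ gives
\[
\max_\Ex\nu\le\varphi(N):=B\Big(\frac{A^2}{mB^2}\Big)^{1/p}
=\begin{cases}N^{-1/p}&\text{if }N\le m,\\ m^{-1/p}(m/N)^{3/2-1/p}&\text{if }N\ge m.\end{cases}
\]
If $N\le m^2$, then $1\le A^2/B^2\le m$, and a vector with $\lfloor A^2/B^2\rfloor$ entries equal to $B$ shows that $\max_\Ex\nu\ge\varphi(N)/2$. If $N>m^2$, then $p\ge2$ gives $\varphi(N)\le\sqrt m/N\le N^{-1/2}$, which is at most $\epsilon$ once $N\ge\epsilon^{-2}$. Hence $N_\nu(\epsilon)=\Theta(\epsilon^{-2}+\varphi^{-1}(\epsilon))$, with constants depending on $p$. Solving $\varphi(N)=\epsilon$ in the two cases gives
\[
\varphi^{-1}(\epsilon)=\min\{m,\epsilon^{-p}\}^{\frac{3p-4}{3p-2}}\,\epsilon^{-\frac{2p}{3p-2}} .
\]
For $p=2$ this is at most $\epsilon^{-2}$, which gives the first row of the table. \qed

\end{document}
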